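\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[$I$-nonexpansive mappings without affinity]
{Common fixed and periodic points of commuting $I$-nonexpansive
mappings on finite-dimensional compact convex sets, without affinity of $I$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $I$ be a continuous, not necessarily affine, self-mapping of a nonempty
compact convex set $K$. Let $\{T_j\}_{j=1}^N$ be $I$-nonexpansive mappings
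that commute with each other and with $I$, and satisfy $T_j(K)\subset I(K)$.
We prove that in a Hilbert space all such families have a common fixed point
if and only if $\dim K\le3$, and a common periodic point if and only if
$\dim K<\infty$. A common periodic point exists in every finite-dimensional
normed space. For a Baire generic norm on $\R^d$, with $d$ arbitrary, a common
fixed point exists even if the $T_j$ are only asymptotically $I$-nonexpansive
and the condition on their ranges is dropped.

\vskip 0.3cm\noindent
{\it Mathematics Subject Classification}: 47H09; 47H10; 55M20; 55M35\\
{\it Key words}: $I$-nonexpansive mapping; asymptotically $I$-nonexpansive
mapping; common fixed point; common periodic point; fixed point index; generic norm.
\end{abstract}

\maketitle

\section{Introduction}

Consider self-mappings of a nonempty set $K$ in a real normed space, and write
$F(T)$ for the fixed point set of a mapping $T$. We shall work with the
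following classes.

\begin{definition}
Let $T,I:K\to K$. The mapping $T$ is called
\begin{itemize}
\item[(i)] \emph{$I$-nonexpansive}, if $\|Tx-Ty\|\le\|Ix-Iy\|$ on $K\times K$;
\item[(ii)] \emph{asymptotically $I$-nonexpansive}, if
$\|T^nx-T^ny\|\le\lambda_n\|I^nx-I^ny\|$ on $K\times K$ for every $n\ge1$,
where $\lambda_n\to1$;
\item[(iii)] \emph{uniformly Lipschitzian}, if its iterates have a common
Lipschitz constant.
\end{itemize}
\end{definition}

If $T$ and $I$ commute, then (i) implies (ii) with $\lambda_n=1$.

These notions go back to Jungck \cite{Jun}. He proved that commuting
self-mappings $T,I$ of a complete metric space have a common fixed point
if $I$ is continuous, the range of $I$ contains that of $T$, and
$d(Tx,Ty)\le k\,d(Ix,Iy)$ for some $k<1$. The limiting case $k=1$ was studied
by Park \cite{Park}, Sahab, Khan and Sessa \cite{SKS}, Jungck and Sessa
\cite{JS}, Al-Thagafi \cite{AlT} and many others. On a compact convex set the
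basic result is that Jungck's theorem remains true for $k=1$
\emph{provided that $I$ is affine}. One applies the contractive case to
$(1-t)u+tT$, where $u\in F(I)$, and affinity is what makes this mapping commute
with $I$. Later variants replace affinity by another convexity hypothesis,
such as star-shapedness of $F(I)$ \cite{CL}.

A second line of work concerns the approximation of common fixed points. Temir
\cite{Tem} treated finite families of asymptotically $I$-nonexpansive
mappings. Mukhamedov and Saburov \cite{MS} proved weak and strong convergence
theorems for an implicit scheme with errors, for asymptotically quasi
$I$-nonexpansive families. In these papers $I$ need not be affine, but the
existence of a common fixed point is an assumption.

Commutativity alone does not supply such a point. Boyce \cite{Boy} and Huneke
\cite{Hun} found commuting continuous mappings of an interval with no common
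fixed point. Temur \cite{Temur} recently disproved Horn's conjecture that
commuting continuous self-mappings of a compact convex set must agree
somewhere. This leads to the question studied here: does the $I$-nonexpansive
inequality produce a common fixed point when $I$ is merely continuous?

\begin{definition}
Mappings $I,T_1,\dots,T_N:K\to K$ form an \emph{$I$-family} if they commute
pairwise, $I$ is continuous, and each $T_j$ is asymptotically
$I$-nonexpansive. The family is \emph{regular} if at least one of the
following holds:
\begin{itemize}
\item[(J)] each $T_j$ is $I$-nonexpansive and $T_j(K)\subset I(K)$;
\item[(L)] $I$ is uniformly Lipschitzian.
\end{itemize}
A \emph{Jungck pair} is an $I$-family with $N=1$ that satisfies (J).
A point $x$ is a \emph{coincidence point} if $Ix=T_1x=\dots=T_Nx$. It is a
\emph{common periodic point} if $x=I^mx=T_1^mx=\dots=T_N^mx$ for some $m\ge1$,
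and a \emph{common fixed point} if this holds with $m=1$.
\end{definition}

Condition (J) is the classical one, and (L) is among the hypotheses of the
convergence theorems in \cite{MS}.

\begin{remark}
The members of a Jungck pair can be far from nonexpansive. For example, take
$K=[-1,1]$, $Ix=4x^3-3x$ and $T=-I$. The $n$-th iterates have Lipschitz constant
$9^n$, and $F(I)=\{-1,0,1\}$ is disconnected.
\end{remark}

We prove the following for nonempty compact convex sets $K$.
\begin{itemize}
\item In a Hilbert space, every regular $I$-family on $K$ has a common fixed
point if and only if $\dim K\le3$. The same condition characterizes the
existence of coincidence points for all $I$-families
(Theorem~\ref{three}).
\item For any norm, every regular $I$-family on a finite-dimensional $K$ has a
common periodic point. This fails on every infinite-dimensional $K$ in a
Hilbert space (Theorem~\ref{periodic}).
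\item For every $d$ and a Baire generic norm on $\R^d$, every $I$-family on
every $K\subset\R^d$ has a common fixed point (Theorem~\ref{generic}).
\end{itemize}

The proofs extract a compact group of isometries from the family and then use
Smith theory and degree congruences. The negative statements are a short
application of a construction of Conner and Floyd \cite{CF}; the main work is
in the positive ones. Three further ideas are borrowed. The use of the cyclic
action on points of large prime period comes from asymptotic fixed point theory
(see Steinlein \cite{St}). One step in Theorem~\ref{periodic} is a form of the
Borsuk--Ulam theorem for circle actions \cite{FHR}. The principle that a
generic norm admits few equalities between distances appears in the work of
Matou\v{s}ek \cite{Mat} and of Alon, Buci\'c and Sauermann \cite{ABS}.

\section{Preliminaries}

All mappings and group actions below are continuous, except for the
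subgradient selection in Lemma~\ref{orbits}. Integrals over compact groups are
taken with respect to Haar probability measure. A \emph{continuum} is a
nonempty compact connected metric space. A compact space is \emph{acyclic} if
it has the \v{C}ech cohomology of a point with coefficients in $\Z/p$, for
every prime $p$.

We write $\deg(\Theta,U)$ for the Brouwer degree at $0$ of a mapping whose zero
set in the open set $U$ is compact. If $Z$ is a compact, relatively open part of
$F(\Psi)$, then $\ind(\Psi,Z)$ is the degree of $\mathrm{id}-\Psi$ on a small
neighbourhood of $Z$. A bounded mapping $\Psi:\R^n\to\R^n$ has
$\ind(\Psi,F(\Psi))=1$.

We need the following known results.

\begin{lemma}[see {\cite[Chapter 1]{BJM}}]\label{semigroup}
Every compact topological semigroup $\mathcal S$ contains an idempotent $R$
such that $R\mathcal SR$ is a compact group with identity $R$.
\end{lemma}

\begin{lemma}[Smith; see {\cite[\S III.7]{Bre}}]\label{smith}
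Let $g$ be a homeomorphism of an acyclic compact metric space, with
$g^p=\mathrm{id}$ for a prime $p$. Then $F(g)$ is nonempty and connected.
\end{lemma}

\begin{lemma}[see \cite{Kom}]\label{modp}
Let $\sigma$ be a linear mapping of prime order $p$ of a finite-dimensional
real space $W$, and let $U\subset W$ be open and invariant. If $\Theta:U\to W$
commutes with $\sigma$ and has a compact zero set, then
\[
\deg(\Theta,U)\equiv\deg\bigl(\Theta|_{U\cap F(\sigma)},\,U\cap F(\sigma)\bigr)\pmod p ,
\]
where the second degree is computed in the space $F(\sigma)$.
\end{lemma}

\begin{lemma}[see {\cite[\S\S1.9, 1.12]{Eng}}]\label{dimension}
Let $Z$ be a compact metric space with $\dim Z\le d$.
\begin{itemize}
\item[(i)] If $r\ge d$, every mapping of a closed subset of $Z$ into the sphere
$\Sp^r$ extends to $Z$. If $r>d$, every mapping $Z\to\Sp^r$ is null-homotopic.
\item[(ii)] If a compact metric space $Z'$ is the image of $Z$ under an open
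mapping with finite fibres, then $\dim Z'\le d$.
\end{itemize}
\end{lemma}

Part (i) has a standard equivariant form.

\begin{proposition}\label{extension}
Let a compact group $\Gamma$ act on $\Sp^r$ and on a compact metric space $Z$
with $\dim Z\le r$. Suppose that $Z=Z_0\cup\Gamma C_1\cup\dots\cup\Gamma C_m$,
where $Z_0$ is closed and invariant (possibly empty), the $C_i$ are closed, and
each mapping $\Gamma\times C_i\to Z$, $(\gamma,c)\mapsto\gamma c$, is
injective. Then every equivariant $\tau:Z_0\to\Sp^r$ extends equivariantly to $Z$.
\end{proposition}

\begin{proof}
Extend $\tau$ from $Z_0\cap C_1$ to $C_1$ and put
$\tau(\gamma c)=\gamma\tau(c)$. This is continuous because
$\Gamma\times C_1\to\Gamma C_1$ is a homeomorphism. It agrees with the given
mapping on $Z_0\cap\Gamma C_1$ because $Z_0$ is invariant. Replace $Z_0$ by
$Z_0\cup\Gamma C_1$ and repeat.
\end{proof}

\begin{lemma}[Conner and Floyd \cite{CF}]\label{connerfloyd}
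For distinct primes $p,q$ let $g_{p,q}(z,w)=(e^{2\pi i/p}z,e^{2\pi i/q}w)$ on
$\C^2$. There is a mapping $f_{p,q}:\C^2\to\Sp^3$ that maps $\Sp^3$ onto itself
and commutes with $g_{p,q}$ on $\Sp^3$.
\end{lemma}

\begin{proof}
We recall the argument. Choose a positive multiple $a$ of $q$ with
$a\equiv1\pmod p$, and a positive multiple $b$ of $p$ with $b\equiv1\pmod q$.
After normalization, $(z,w)\mapsto(z^a,w^b)$ is an equivariant self-mapping of
$\Sp^3$ of degree $ab$. Take a ball in $\Sp^3$ whose $pq$ translates are
disjoint. Pinch off a $3$-sphere inside this ball, map it onto $\Sp^3$ with
degree $-ab/(pq)$, and copy the change equivariantly to the translates. The
resulting mapping is equivariant and surjective, and has degree $0$. By Hopf's
theorem it extends over the unit ball, and then radially over $\C^2$.
\end{proof}

\section{Main results}

We begin by showing that, on a suitable invariant set, each $T_j$ differs from
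$I$ by an isometry.

\begin{lemma}\label{reduction}
Let $I,T_1,\dots,T_N$ be an $I$-family on a nonempty compact convex subset $K$
of a normed space. There are a continuum $Y\subset K$, a compact group $G$ of
isometries of $Y$, and elements $g_1,\dots,g_N\in G$ such that:
\begin{itemize}
\item[(i)] $I(Y)\subset Y$, $I|_Y$ commutes with $G$, and $T_j=g_jI$ on $Y$;
\item[(ii)] the restrictions of the elements of $G$ to $I(Y)$ commute;
\item[(iii)] $I$ has a fixed point in $Y$, and the space
\[
\widehat Y=\{(y_n)_{n\ge0}:\ y_n\in Y,\ y_n=Iy_{n+1}\}
\]
is acyclic;
\item[(iv)] if the family is regular, then $I|_Y$ extends to a mapping $J:K\to Y$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $A=\bigcap_nI^n(K)$ is a continuum. Compactness gives $I(A)=A$, and
commutativity gives $T_j(A)\subset A$. Take a sequence $\lambda_n\to1$ that
serves for all the $T_j$. The formula $S_j(Ix)=T_jx$ defines a Lipschitz
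mapping $S_j:I(K)\to K$, and for $x\in K$ we have
\begin{equation}\label{commute}
S_jI(Ix)=IS_j(Ix),\qquad S_iS_j(I^2x)=T_iT_jx=S_jS_i(I^2x).
\end{equation}

Put $D=I(K)$ if (J) holds, and $D=A$ otherwise. Then $D$ is a continuum that
contains $A$ and is invariant under $I$ and every $S_j$. In the first case the
$S_j$ are nonexpansive. In the second case they commute on $D=I^2(D)$, and the
identity $S_j^n(I^nx)=T_j^nx$, $x\in A$, shows that $S_j^n$ is
$\lambda_n$-Lipschitz on $D$. So in both cases the $S_j|_D$ generate an
equicontinuous semigroup, whose uniform closure $\mathcal S$ is compact. By
\eqref{commute}, the elements of $\mathcal S$ commute with $I$ on $D$. Hence they
preserve $I(D)$, and they commute with each other on that set.

Take $R$ from Lemma~\ref{semigroup} and put
\[
Y=R(D),\qquad G=(R\mathcal SR)|_Y,\qquad g_j=RS_j|_Y .
\]
Under (J), the group $G$ consists of nonexpansive mappings, hence of
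isometries. In the other case $g_j=S_j|_Y$, and these elements generate a dense
subgroup of $G$. Since $G$ is compact, $g_j^{n_k}\to\mathrm{id}$ for some
$n_k\to\infty$. Thus $g_j^{\pm1}=\lim_k g_j^{n_k\pm1}$ are nonexpansive, and
again $G$ consists of isometries.

We have $I(Y)=RI(D)\subset Y$, and for $y\in Y$
\[
g_jIy=RS_jIy=S_jRIy=S_jIy=T_jy .
\]
This proves (i) and (ii).

By Schauder's theorem $I$ has a fixed point $x$. It lies in $A$, and $Rx\in Y$
is also fixed by $I$. The inverse limit $\widehat K$, defined like $\widehat Y$,
is acyclic by the continuity of \v{C}ech cohomology. All coordinates of its
points lie in $A$, so applying $R$ coordinatewise retracts $\widehat K$ onto
$\widehat Y$. This proves (iii).

Under (J), take $J=RI$. Otherwise suppose that (L) holds. The uniform cluster
points of the sequence $\{I^n\}$ form a compact semigroup, which contains an
idempotent $\rho$. Since $\rho(K)\subset A$ and $\rho(A)=A$, it is a retraction
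onto $A$. Take $J=IR\rho$.
\end{proof}

In dimension three the group may be generated by a reflection. The next result
handles that case. The difficulty is that $J$ is symmetric only on $Y$, which
need not be a neighbourhood retract, and symmetrizing $J$ may create fixed
points outside $Y$.

\begin{proposition}\label{reflection}
Let $g$ be the orthogonal reflection of $\R^d$ in a hyperplane $M$, and let $Y$
be a compact set with $gY=Y$. If $J:\R^d\to Y$ commutes with $g$ on $Y$, then
$J$ has a fixed point in $M$.
\end{proposition}

\begin{proof}
Put $J_0=J$, $J_1=gJg$ and $J_t=(1-t)J_0+tJ_1$. Both $J_0$ and $J_1$ take values
in $Y$, and all the $J_t$ agree on $Y$. So $F=F(J_0)=F(J_1)$ is compact and
$g$-invariant. Suppose that $F\cap M=\emptyset$, and let $F_+$ and $F_-$ be the
parts of $F$ on the two sides of $M$. Conjugation by $g$ gives
\[
\ind(J_0,F_+)=\ind(J_1,F_-)=:k .
\]
Fix a prime $p>\max\{d+1,|2k-1|\}$.

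Let $W=(\R^d)^p$, with coordinates indexed modulo $p$. Let $P\cong\Sp^{p-1}$ be
the boundary of the cube $[0,1]^p$. For $t\in P$ define $\Phi_t:W\to W$ by
\[
(\Phi_tx)_{i+1}=J_{t_i}(x_i).
\]
Let $x$ be fixed by $\Phi_t$. Some $t_i$ equals $0$ or $1$, so $x_{i+1}\in Y$.
Going round the cycle, we see that every coordinate of $x$ lies in $Y$. Hence
\begin{equation}\label{sameZ}
F(\Phi_t)=Z:=\{x\in Y^p:\ x_{i+1}=Jx_i\text{ for all }i\}
\qquad\text{for every }t\in P .
\end{equation}
A point of $Z$ is determined by one coordinate, so $\dim Z\le d$.

The cyclic shift $\sigma$ acts on $W$ and on $P$, and
$\Phi_{\sigma t}(\sigma x)=\sigma\Phi_t(x)$. Its fixed points in $P$ are
$\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Its fixed space in $W$ is
the diagonal, which we identify with $\R^d$; the diagonal meets $Z$ in $F$.

Choose disjoint closed invariant neighbourhoods $Z_\pm$ of $F_\pm$ in $Z$. Set
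$\tau=\mathbf 0$ on $Z_+$ and $\tau=\mathbf 1$ on $Z_-$. The action is free on
the closure of $Z\setminus(Z_+\cup Z_-)$, so this closure is covered by finitely
many closed sets, each with $p$ disjoint translates. By
Proposition~\ref{extension}, $\tau$ extends to an equivariant mapping $Z\to P$.
Extend it to $W\to\R^p$, average over the group, and project radially from the
centre of the cube. This gives an equivariant $\tau:U\to P$ on an invariant open
neighbourhood $U$ of $Z$.

The mapping $\Psi(x)=\Phi_{\tau(x)}(x)$, $x\in U$, is equivariant, and
$F(\Psi)=Z$ by \eqref{sameZ}. Since $d<p-1$, the restriction $\tau|_Z$ is
homotopic in $P$ to the constant $\mathbf 0$. The same is true on a
neighbourhood of $Z$, because $P$ is an absolute neighbourhood retract. By
\eqref{sameZ} the fixed point set does not change during this homotopy, so
\[
\ind(\Psi,Z)=\ind(\Phi_{\mathbf 0},Z)=1 .
\]
On the diagonal $\tau$ takes only the values $\mathbf 0$ and $\mathbf 1$. The
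restriction of $\Psi$ to the diagonal therefore equals $J_0$ near $F_+$ and
$J_1$ near $F_-$, and its total index is $2k$. Lemma~\ref{modp} gives
$1\equiv2k\pmod p$. This is impossible, since $0<|2k-1|<p$.
\end{proof}

The following examples will show that our restrictions on the dimension are sharp.

\begin{proposition}\label{examples}
Let $K$ be a compact convex subset of a real Hilbert space.
\begin{itemize}
\item[(i)] If $\dim K\ge4$, there is a Jungck pair on $K$ with no coincidence point.
\item[(ii)] If $\dim K=\infty$, there is a Jungck pair on $K$ with
$T^nx\ne I^nx$ for all $x\in K$ and $n\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
Take a dense sequence $\{a_i\}_{i\ge1}$ in $K$, and translate $K$ so that
$\sum_i2^{-i}a_i=0$. The vectors $v$ with $\pm\e v\in K$ for some $\e>0$ form a
linear space $L$, which contains all the differences $a_i-a_j$.

Let $k$ take only the value $1$ in case (i), and all positive integer values in
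case (ii). Choose mutually orthogonal four-dimensional subspaces $L_k\subset L$,
with orthogonal projections $P_k$. The set $K$ contains a ball of $L_k$ with
centre $0$ and radius $r_k\in(0,1]$. Put $\e_k=2^{-k}r_k$. Since $K$ is closed
and convex,
\[
Y=\Bigl\{\sum_k\e_ku_k:\ u_k\in L_k,\ \|u_k\|=1\Bigr\}\subset K .
\]

Identify each $L_k$ with $\C^2$ and choose distinct primes $p_k,q_k>k$. With the
notation of Lemma~\ref{connerfloyd}, put
\[
g=\bigoplus_kg_{p_k,q_k},\qquad
Ix=\sum_k\e_kf_{p_k,q_k}(P_kx/\e_k),\qquad T=gI .
\]
Then $I$ is continuous, $I(K)=T(K)=Y$, and $\|Tx-Ty\|=\|Ix-Iy\|$. Since $I$
commutes with $g$ on $Y$, we have $IT=gI^2=TI$ and $T^n=g^nI^n$.

If $T^nx=I^nx$, then $g^n$ has a fixed point in $Y$. Hence, for every $k$, the
number $n$ is divisible by $p_k$ or by $q_k$. This excludes $n=1$ in case (i),
and every $n$ in case (ii).
\end{proof}

We can now state the first main result.

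\begin{theorem}\label{three}
For a nonempty compact convex subset $K$ of a real Hilbert space, the following
are equivalent:
\begin{itemize}
\item[(i)] $\dim K\le3$;
\item[(ii)] every regular $I$-family on $K$ has a common fixed point;
\item[(iii)] every $I$-family on $K$ has a coincidence point;
\item[(iv)] every Jungck pair on $K$ has a coincidence point.
\end{itemize}
If $\dim K\le2$, then every $I$-family on $K$ has a common fixed point.
\end{theorem}

\begin{proof}
Each of (ii) and (iii) implies (iv), and (iv) implies (i) by
Proposition~\ref{examples}. Assume (i) and apply Lemma~\ref{reduction} to an
$I$-family. Put $Y'=I(Y)$, and let $V$ be the affine hull of $Y'$.

An isometry of a subset of a Euclidean space extends uniquely to an affine
isometry of its affine hull. So $G|_{Y'}$ extends to a compact abelian group
$\Gamma$ of isometries of $V$. Taking the barycentre of an orbit as the origin,
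we may assume that $\Gamma\subset O(V)$. If $y\in Y'$ is fixed by $\Gamma$, then
\[
T_jy=g_jIy=Ig_jy=Iy .
\]
Thus $y$ is a coincidence point, and it is a common fixed point if $Iy=y$. If
$\Gamma$ is trivial, Lemma~\ref{reduction}(iii) finishes the proof.

Suppose that $\Gamma$ is nontrivial. All coordinates of points of $\widehat Y$
lie in $Y'$, so $\Gamma$ acts on $\widehat Y$. For $g\in\Gamma$ of prime order,
let $C_g$ be the set of zeroth coordinates of the points of $\widehat Y$ fixed by
$g$. By Lemma~\ref{smith}, $C_g$ is a continuum. It lies in $Y'\cap F(g)$ and is
invariant under $I$ and $\Gamma$.

\emph{Case 1: $\dim F(g)\le1$ for some $g$ of prime order.} Then $C_g$ is a
segment, possibly degenerate, and $\Gamma$ fixes its midpoint. The points of
$C_g$ fixed by $\Gamma$ therefore form a nonempty segment. This segment is
invariant under $I$, so it contains a fixed point of $I$, which is a common
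fixed point. Every nontrivial compact Lie group has an element of prime order,
so this case always occurs when $\dim V\le2$.

\emph{Case 2: $\dim V=3$ and every element of prime order is a reflection in a
plane.} Then $\Gamma\cap SO(V)$ has no element of prime order, so it is trivial.
Hence $\Gamma=\{\mathrm{id},g\}$ for a reflection $g$, and every point of $C_g$
is a coincidence point. This completes the proof of (iii).

Suppose, in Case 2, that the family is regular. Here $V$ is the affine hull of
$K$. An element of $G$ that equals $g$ on $Y'$ equals $g$ on all of $Y$, by
uniqueness of the affine extension. Compose the metric projection $V\to K$ with
the mapping $J$ of Lemma~\ref{reduction}(iv). Proposition~\ref{reflection} then
gives $y\in Y$ with $Iy=y=gy$. This point lies in $Y'$ and is a common fixed
point.
\end{proof}

We turn to periodic points and arbitrary norms. Isometries of subsets need no
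longer be affine, and the following lemma serves as a substitute.

\begin{lemma}\label{orbits}
Let $H$ be a totally disconnected compact metrizable abelian group acting by
isometries on a subset of a finite-dimensional normed space. Then every orbit is
finite.
\end{lemma}

\begin{proof}
Suppose that an orbit $O$ is infinite. Choose decreasing open subgroups $H_k$
with trivial intersection. Since $H$ is abelian, the number
$\e_k=\max_{h\in H_k}\|hx-x\|$ does not depend on $x\in O$. We have $\e_k\to0$,
and $\e_k>0$ because $H_k$ has finite index.

Fix a Euclidean norm $|\cdot|$ on the dual space. Let $\varphi(z)$ be the unique
subgradient of $\|\cdot\|$ at $z$ that minimizes $|\cdot|$. The subdifferential
is bounded and has a closed graph. Hence $(x,y)\mapsto|\varphi(y-x)|$ is lower
semicontinuous on $O\times O$, and so is continuous at a residual set of points.
At these points $(x,y)\mapsto\varphi(y-x)$ is also continuous, by uniqueness of
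the minimizer. By the Kuratowski--Ulam theorem there are $x\in O$ and a dense
set $O'\subset O$ such that $(x,y)$ is a continuity point for every $y\in O'$.

Fix $y\in O'$ and put $\varphi_y=\varphi(y-x)$. Whenever $\|z'\|=\|z''\|$, the
subgradient inequality gives
\[
\varphi(z')(z''-z')\le0\le\varphi(z'')(z''-z').
\]
Apply this to the pairs $(z',z'')=(y-x,\,hy-hx)$ and $(y-hx,\,hy-h^2x)$, where
$h\in H_k$. By continuity at $(x,y)$ we obtain, uniformly in $h\in H_k$,
\[
\varphi_y(hx-x)=\varphi_y(hy-y)+o(\e_k),\qquad
\varphi_y(h^2x-hx)=\varphi_y(hy-y)+o(\e_k).
\]
Therefore $\varphi_y(h^2x-x)=2\varphi_y(hx-x)+o(\e_k)$. Choosing $h$ to
maximize $|\varphi_y(hx-x)|$ yields
\begin{equation}\label{small}
\max_{h\in H_k}|\varphi_y(hx-x)|=o(\e_k).
\end{equation}

Take $h_k\in H_k$ with $\|h_kx-x\|=\e_k$, and let $v$ be a cluster point of
$(h_kx-x)/\e_k$. By \eqref{small}, $\varphi_y(v)=0$ for every $y\in O'$. By
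density we can choose $y\in O'\setminus\{x\}$, near a suitable $h_kx$, so that
$u=(y-x)/\|y-x\|$ satisfies $\|u-v\|<1$. But $\varphi_y$ has dual norm $1$ and
$\varphi_y(u)=1$. So $\varphi_y(v)>0$, a contradiction.
\end{proof}

\begin{theorem}\label{periodic}
Let $K$ be a nonempty finite-dimensional compact convex subset of a normed
space. Then every regular $I$-family on $K$ has a common periodic point.

Consequently, a nonempty compact convex subset of a Hilbert space has this
property if and only if it is finite-dimensional.
\end{theorem}

\begin{proof}
The second statement follows from the first and
Proposition~\ref{examples}(ii). For the first, we may assume that
$K\subset\R^d$, $d\ge1$, with some norm. Apply Lemma~\ref{reduction} and put
\[
Y'=I(Y),\qquad\Gamma=G|_{Y'},\qquad f=IJ:K\to Y' .
\]
The group $\Gamma$ is compact and abelian, and it commutes with
$f|_{Y'}=I^2|_{Y'}$. Let $q=d+1$ and $Z=\{z\in Y':f^qz=z\}$. This set is compact
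and $\Gamma$-invariant, and it is nonempty by Brouwer's theorem.

If some $z\in Z$ has a finite orbit, of size $m$, then $g_j^mz=z$ for all $j$.
Hence $I^{2qm}z=T_j^{2qm}z=z$, as required. So we assume that all orbits in $Z$
are infinite, and derive a contradiction.

\emph{Step 1: a nonvanishing equivariant mapping $Z\to\C^d$.}
Let $z\in Z$ have stabilizer $\Gamma_z$. By Lemma~\ref{orbits}, the group
$\Gamma/\Gamma_z$ is not totally disconnected, so it has a character $\chi$ of
infinite order. Extend the function $\gamma z\mapsto\chi(\gamma)$ to $Z$ and
average it against $\overline\chi$. The resulting function transforms by $\chi$
under $\Gamma$ and equals $1$ at $z$. By compactness there are functions
$\psi_1,\dots,\psi_l:Z\to\C$ with no common zero, and characters $\chi_i$ of
infinite order, such that $\psi_i(\gamma z)=\chi_i(\gamma)\psi_i(z)$.

Choose a homomorphism $\ell$ from the dual group of $\Gamma$ to $\Q$ with all
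$\ell(\chi_i)\ne0$. After replacing each $\psi_i$ by a positive power of $\psi_i$
or of $\overline{\psi_i}$, and rescaling $\ell$, we may assume that all
$\ell(\chi_i)=1$. Let $\Sigma$ be the compact dual of the discrete group $\Q$,
with characters $e_r$, $r\in\Q$. The homomorphism $\Sigma\to\Gamma$ dual to
$\ell$ makes $\Sigma$ act on $Y'$ by isometries commuting with $f$, and
$\psi_i(sz)=e_1(s)\psi_i(z)$.

Put $H_n=\ker e_{1/n!}$. These groups decrease to the trivial group. They are
totally disconnected, since their duals are torsion groups, and $e_{1/n!}$
identifies $\Sigma/H_n$ with the circle. By Lemma~\ref{orbits} the open mapping
$Z\to Z/H_1$ has finite fibres, so $\dim Z/H_1\le d$ by
Lemma~\ref{dimension}(ii).

Let $c=\min_Z\max_i|\psi_i|>0$. Apply Proposition~\ref{extension} to the circle
action on $Z/H_1$, with $Z_0=\emptyset$, $C_i=\{\psi_i\in[c,\infty)\}$, and the
unit sphere of $\C^d$ as target. We obtain
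\begin{equation}\label{psi}
\psi:Z\to\C^d\setminus\{0\},\qquad\psi(sz)=e_1(s)\psi(z).
\end{equation}

\emph{Step 2: an equivariant family of mappings with fixed point set $Z$.}
Let $\Sigma$ act by translations on the Hilbert space $E=L^2(\Sigma;\R^d)$. The
mapping $y\mapsto(s\mapsto sy)$ embeds $Y'$ equivariantly in $E$, and we identify
$Y'$ with its image. Its closed convex hull $C$ is compact. By Tietze's theorem
the inclusion $Y'\to K$ extends over $E$, so $f|_{Y'}$ extends to a mapping
$f:E\to Y'$. By Tietze's theorem and averaging, $\psi$ extends to an equivariant
mapping $\psi:E\to\C^d$.

Put $f_s=sfs^{-1}$ and $\bar f=\int_\Sigma f_s\,ds$. All these mappings agree
with $f$ on $Y'$. Let
\[
\Omega=\{(t,s)\in[0,1]^q\times\Sigma^q:\ \max_it_i=1\}.
\]
For $\omega=(t,s)\in\Omega$, let $h_\omega$ be the composition, in order, of the
$q$ mappings $t_if_{s_i}+(1-t_i)\bar f$. One of these maps $E$ into $Y'$, and
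all of them preserve $Y'$. Hence $h_\omega(E)\subset Y'$ and $h_\omega=f^q$ on
$Y'$, so
\begin{equation}\label{fixh}
F(h_\omega)=Z\qquad\text{for every }\omega\in\Omega .
\end{equation}
The mapping $(\omega,x)\mapsto h_\omega(x)$ is continuous, and it is equivariant
when $\Sigma$ multiplies all the $s_i$ simultaneously. It does not depend on
$s_i$ when $t_i=0$.

\emph{Step 3: a degree argument.}
Let $V_n\subset E$ consist of the trigonometric polynomials with frequencies in
$\frac1{n!}\Z\cap[-n,n]$, and let $Q_n$ be the orthogonal projection onto $V_n$.
These finite-dimensional invariant spaces increase and have dense union. Put
\[
k_n(\omega,x)=Q_n\int_{H_n^q}h_{(t,s\eta)}(x)\,d\eta,\qquad x\in V_n .
\]
This depends on $\omega$ only through the vector
$w=(t_ie_{1/n!}(s_i))_{i=1}^q$, which ranges over
$\{w\in\C^q:\|w\|_\infty=1\}$. We may therefore write $k_n(w,x)$. This mapping is
continuous, equivariant under the circle $\Sigma/H_n$, and bounded in norm by
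$b=\max_{x\in C}\|x\|$. We claim that the system
\begin{equation}\label{system}
x=k_n(w,x),\qquad\psi(x)=0,\qquad\|w\|_\infty=1
\end{equation}
has a solution.

Choose a prime $p>n$ and an integer $a\ge1$ with $a\cdot n!\equiv1\pmod p$. Let
$\psi^a$ be the coordinatewise power of $\psi$, viewed as a mapping into
$\C^d\times\{0\}\subset\C^q$. On
\[
B=\{(w,x)\in\C^q\times V_n:\ \|w\|_\infty\le1,\ \|x\|\le b+1\}
\]
define $\Theta(0,x)=(0,x)$ and
\[
\Theta(w,x)=\bigl(r\psi^a(x),\ x-rk_n(w/r,x)\bigr),\qquad r=\|w\|_\infty>0 .
\]
This mapping is continuous and commutes with the subgroup of order $p$ of
$\Sigma/H_n$. If \eqref{system} has no solution, then $\Theta$ has no zero on
$\partial B$. Its values lie in a proper linear subspace, so its degree is $0$.
The fixed space of the subgroup lies in $\{0\}\times V_n$, where $\Theta$ is the
identity, so the degree of the restriction is $1$. This contradicts
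Lemma~\ref{modp} and proves the claim.

Finally, choose solutions $(\omega_n,x_n)$ of \eqref{system}. We have
$x_n\in Q_n(C)$, and $Q_n\to\mathrm{id}$ uniformly on $C$. So a subsequence
converges to some $(\omega,x)\in\Omega\times C$. Since the groups $H_n$ shrink to
the identity, passing to the limit gives $x=h_\omega(x)$ and $\psi(x)=0$. This
contradicts \eqref{psi} and \eqref{fixh}.
\end{proof}

Our last result shows that the failure in Euclidean dimension four is
exceptional among norms. The norms on $\R^d$ form a complete metric space under
the distance $\sup_{x\ne0}|\log(\nu(x)/\nu'(x))|$. We first prove a rigidity
statement.

\begin{proposition}\label{rigid}
There is a residual set of norms on $\R^d$ with the following property. If
$A\subset\R^d$ is nonempty and has no isolated points, then every
distance-preserving mapping $S:A\to A$ has the form $Sx=x+c$ or $Sx=-x+c$.
\end{proposition}

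\begin{proof}
Let $n=4d+1$. For points $x_i,y_i,x_i',y_i'\in\R^d$, $1\le i\le n$, write
$u_{ij}=x_i-y_j$ and $u'_{ij}=x_i'-y_j'$. Call this configuration
\emph{admissible} if all these vectors are nonzero, the $u_{ij}$ are pairwise
nonparallel, and no $u_{ij}$ is parallel to any $u'_{kl}$. We first show that,
for a residual set of norms $\nu$, no admissible configuration satisfies
\begin{equation}\label{equal}
\nu(u_{ij})=\nu(u'_{ij})\qquad\text{for all }i,j .
\end{equation}

The admissible configurations form an open subset of $\R^{4nd}$. Write it as a
countable union of small compact cubes $Q$. We take the cubes so small that, for
each $Q$, there are smooth even functions $\theta_{ij}$ on $\R^d\setminus\{0\}$,
homogeneous of degree $0$, with $\theta_{ij}(u_{kl})=\delta_{ik}\delta_{jl}$ and
$\theta_{ij}(u'_{kl})=0$ throughout $Q$. The set $\mathcal B_Q$ of norms for
which \eqref{equal} has a solution in $Q$ is closed.

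The norms $\nu$ for which $\nu^2$ is smooth with positive definite Hessian off
the origin are dense. For such a $\nu$, the function
$\nu_s=\nu\exp(\sum s_{ij}\theta_{ij})$ is a norm for all small
$s\in\R^{n^2}$. It belongs to $\mathcal B_Q$ only if
\[
s_{ij}=\log\nu(u'_{ij})-\log\nu(u_{ij})\qquad\text{for all }i,j
\]
at some point of $Q$. Since $4nd<n^2$, these values of $s$ form a null set. Thus
each $\mathcal B_Q$ is nowhere dense. Fix a norm outside their union.

Call a pair $(a,b)\in A\times A$ \emph{exceptional} if $Sa-Sb\ne\pm(a-b)$. For
such a pair the vectors $a-b$ and $Sa-Sb$ have the same nonzero norm, so they are
not parallel. Choose disjoint relatively open neighbourhoods $U\ni a$ and
$V\ni b$ in $A$ such that no vector of $U-V$ is parallel to a vector of
$S(U)-S(V)$. We claim that $U\cup V$ lies on a line.

There cannot be points $x_1,\dots,x_n\in U$ and $y_1,\dots,y_n\in V$ with
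pairwise nonparallel differences $x_i-y_j$. Indeed, together with their images
they would form an admissible solution of \eqref{equal}. Now fix distinct
$x_i\in U$ and try to choose the $y_j$ one at a time. At each step we need only
avoid finitely many lines, each passing through some $x_i$. Since the attempt
must fail, $V$ is covered by finitely many lines. So some line $L$ contains
infinitely many points of $V$.

If $U\not\subset L$, then $U\setminus L$ is infinite, and we may take all the
$x_i$ off $L$. Each forbidden line then meets $L$ at most once, so the $y_j$ can
be chosen in $V\cap L$. This is impossible, and hence $U\subset L$. Exchanging
the roles of $U$ and $V$ gives $V\subset L$, which proves the claim.

Suppose that an exceptional pair $(a,b)$ exists, and let $L$ be the line through
it. Since $Sa-Sb$ is not parallel to $L$, the set $A\setminus L$ is nonempty,
hence infinite. Let $z\in A\setminus L$. Neither $(a,z)$ nor $(b,z)$ is
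exceptional, since otherwise the claim would put a neighbourhood of $a$ or of $b$
on two different lines. Thus
\[
Sa-Sz=\alpha(a-z),\qquad Sb-Sz=\beta(b-z),\qquad\alpha,\beta\in\{1,-1\}.
\]
As $(a,b)$ is exceptional, $\beta=-\alpha$, and so $Sa-Sb=\alpha(a+b-2z)$. This
leaves at most two possible points $z$, a contradiction.

So at any two points of $A$, at least one of the functions $Sx-x$ and $Sx+x$
takes equal values. If the first takes different values at $a$ and $b$, then its
value at any $z$ differs from one of these. Hence $Sz+z=Sa+a=Sb+b$, and the
second function is constant.
\end{proof}

\begin{theorem}\label{generic}
For every $d\ge1$ there is a residual set of norms on $\R^d$ for which every
$I$-family on every nonempty compact convex subset of $\R^d$ has a common fixed
point.
\end{theorem}

\begin{proof}
Take a norm as in Proposition~\ref{rigid} and apply Lemma~\ref{reduction}. If
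$G$ is trivial, then any fixed point of $I$ in $Y$ is a common fixed point.

Otherwise the continuum $Y$ is nondegenerate, so it has no isolated points. No
nonzero translation preserves $Y$, and two different central symmetries compose
to such a translation. Hence $G=\{\mathrm{id},g\}$, where $gx=2c-x$ for some
$c\in\R^d$. By Lemma~\ref{smith}, $g$ fixes a point of $\widehat Y$, and this
point can only be $(c,c,\dots)$. Therefore $c\in Y$, $Ic=c$, and
$T_jc=g_jc=c$ for all $j$.
\end{proof}

\begin{remark}
Theorems~\ref{three} and~\ref{generic} remove the affinity of $I$ from the
compact convex case of the results in \cite{SKS,JS,AlT}, for Euclidean spaces of
dimension at most three and for generic finite-dimensional norms. It cannot be
removed in any space that contains $\ell_p^5$ isometrically, $1\le p\le\infty$.
Indeed, the isometry
\[
g(x_1,\dots,x_5)=(x_2,x_3,x_1,-x_4,-x_5)
\]
acts as $g_{3,2}$ on the hyperplane $x_1+x_2+x_3=0$. So the construction in
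Proposition~\ref{examples} applies to the unit ball of $\ell_p^5$.
\end{remark}

\begin{remark}
We have not decided whether regularity is needed in Theorem~\ref{three}(ii) when
$\dim K=3$, or in Theorem~\ref{periodic}. Nor have we decided whether the
positive part of Theorem~\ref{three} holds for every norm.
\end{remark}

\end{document}
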